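# Limits of Safe-by-Design Control for Euler-Lagrange Systems: Undecidability and a Sharp Finiteness Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-by-design methods construct barrier functions that keep an Euler-Lagrange system within its position, velocity and input limits. They generally reject some states that are in fact safe. We show that this conservativeness cannot be removed, even with constant inertia, no gravity and no friction. There is a fixed rational positive-definite matrix $M$ such that, for $M\ddot q=u$ with $|q_i|,|\dot q_i|,|u_i|\le1$, no algorithm decides whether a rational state is safe. No algorithm computes a safe motion from every safe rational state, and no finite family of polynomial or exponential barrier functions describes the maximal safe set. We then allow a speed margin $\varepsilon$, for convex constraints and actuators that dominate gravity and half of the viscous friction. If the position limits can be met at every choice of $O(\varepsilon^{-3/2})$ instants, within the velocity and input limits, then the state is safe at $1-\varepsilon$ times its velocity. The constant depends only on one dimensionless bound on the dynamics. Among bounds independent of the number of joints, the exponent $3/2$ is optimal.

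## 1 Introduction

A robot that works near people must respect limits on its position, its speed and its effort. Because the effort is limited, a state may satisfy all the limits and still lead to an unavoidable violation. The states from which the limits can be respected forever form the maximal safe set, or viability kernel [2]. An ideal safety controller would allow all of these states.

Zeroing control barrier functions (ZCBFs) are a standard tool for enforcing constraints [3]. With several constraints and bounded inputs, their conditions may conflict. Shaw Cortez and Dimarogonas [1] constructed non-conflicting ZCBFs for Euler-Lagrange systems with box constraints on position, velocity and input. Related designs treat compositions of barrier functions [4], polyhedral workspaces [5] and box constraints on outputs [6]. All of them certify a subset of the maximal safe set.

For one joint with bounded acceleration, the maximal safe set is given by the stopping distance [7]. For coupled joints it is approximated numerically [8]. When the inertia is constant, the dynamics are linear and the set is convex, so an exact design appears to be within reach. The classical undecidability results in control rely on saturation or switching in the dynamics [9, 10]. For discrete-time linear systems, [11] proves that reachability is undecidable with non-convex input sets, and [12] decides several continuous-time cases without state constraints. None of these results settles the case of a double integrator with box constraints.

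In this paper, we show that an exact design is impossible in that case (Theorem 1). One fixed system of the class treated in [1] can be forced, by its limits alone, to run an arbitrary computation while it brakes. This excludes an exact safety test, an exact finite barrier description of the usual kinds, and a computable controller that is safe wherever safety is possible.

The construction uses constraints that become active at infinitely many instants. We next show that, for convex constraints and sufficient control authority, a speed margin $\varepsilon$ confines every conflict to $O(\varepsilon^{-3/2})$ instants (Theorem 2). This holds for the nonlinear dynamics, with a constant that depends on one bound on those dynamics and not otherwise on the dimension. A chain of masses shows that the exponent is optimal (Theorem 3). The closest earlier result is the finiteness principle for smooth selection [13]. It allows time-varying convex constraints, but its number of points depends on the dimension and it loses a constant factor.

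Several ingredients are classical. Infinitely many switches in finite time appear in [14, 15], and their use for computation in [16]. Simulation of machines by piecewise-linear recursions follows [9]. Making a given map the optimal policy of a strongly discounted convex program is an idea of Boldrin and Montrucchio [17]. Theorem 2 uses a partition of unity in the style of Whitney, Schoenberg's quadratic spline [18], and the time scaling of [19], which was applied to viability in [8].

*Notation:* The symbols $\preceq$ and $\succeq$ denote componentwise inequalities, $\mathbf 1$ is a vector of ones, and $(\cdot)_+$ is the componentwise positive part. The Euclidean norm is $|\cdot|$. A matrix, polytope or polynomial map is *rational* if its defining coefficients are rational. Statements about accelerations and inputs hold almost everywhere.

## 2 Background

### 2.1 Control Barrier Functions

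A barrier function design specifies a set
$$\mathcal H=\{(q,v): b_i(q,v)\ge0\text{ for all } i\}$$
inside the state constraints. The functions are non-conflicting if, at every state of $\mathcal H$, one admissible input satisfies all the inequalities $\dot b_i\ge-\beta(b_i)$, where $\beta$ is an extended class-$\mathcal K$ function. Under suitable regularity, a controller that enforces these inequalities renders $\mathcal H$ forward invariant [1, 3].

### 2.2 System Dynamics

We use the model of [1]:
$$\dot q=v,\qquad \dot v=G(q)\big(f_1(q,v)+f_2(q,v)+f_3(q)+u\big).\tag{1}$$
Here $q,v\in\mathbb R^n$, $u\in\mathbb R^m$, and all functions are locally Lipschitz. The terms $f_1$, $f_2$ and $f_3$ represent Coriolis forces, viscous friction and gravity.

**Property 1.** For $\lambda\in[0,1]$, $f_1(q,\lambda v)=\lambda^2f_1(q,v)$ and $f_2(q,\lambda v)=\lambda f_2(q,v)$.

The simplest instance of (1) has a constant symmetric positive-definite inertia matrix:
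$$M\ddot q=u.\tag{2}$$

### 2.3 Problem Formulation

The constraints are $q\in\mathcal Q$, $v\in\mathcal V$ and $u\in\mathcal U$. The set $\mathcal Q$ is closed and convex, the sets $\mathcal V$ and $\mathcal U$ are compact and convex, and $\mathcal V=-\mathcal V$. In [1] all three are boxes. A *trajectory* is a solution of (1) with a measurable input in $\mathcal U$.

**Definition 1.** A trajectory is *safe* if it stays in $\mathcal Q\times\mathcal V$ for all $t\ge0$. The *maximal safe set* $\mathcal H^*$ consists of the initial states of safe trajectories.

Every valid design satisfies $\mathcal H\subset\mathcal H^*$.

**Definition 2.** A nonempty finite set $S\subset(0,\infty)$ is a *conflict* for $(q,v)\in\mathcal Q\times\mathcal V$ if no trajectory from $(q,v)$ has both $v(t)\in\mathcal V$ on $[0,\max S]$ and $q(s)\in\mathcal Q$ for all $s\in S$.

States of $\mathcal H^*$ have no conflicts.

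**Problem 1.** Determine whether a design can achieve $\mathcal H=\mathcal H^*$. If a fraction $\varepsilon$ of the speed may be given up, determine how large the conflicts are that must be considered.

## 3 Proposed Solution

We first state the impossibility theorem and then construct the system behind it. Section 3.3 treats the speed margin.

### 3.1 Exact Design

**Theorem 1.** *There exist an integer $n$ and a rational symmetric positive-definite matrix $M$ such that system (2), with $\mathcal Q=\mathcal V=\mathcal U=[-1,1]^n$, has the following properties.*

1. *No algorithm decides whether a given rational state belongs to $\mathcal H^*$.*
2. *There are rationals $t^*,\Delta>0$ for which no algorithm, given any rational state of $\mathcal H^*$, returns a vector within $\Delta$ of the velocity $v(t^*)$ of some safe trajectory from that state.*
3. *There is a rational polynomial curve $\gamma:[0,1]\to\mathbb R^{2n}$ of degree two such that $\gamma^{-1}(\mathcal H^*)$ has infinitely many connected components.*

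Since $v(t^*)-v(0)=M^{-1}\int_0^{t^*}u\,dt$, the second statement applies to every controller whose integrated output can be computed from the initial state to any tolerance. Such a controller fails on some safe state, however much computing time it is given. The third statement applies to barrier functions.

**Corollary 1.** *Let $\mathcal H$ be defined by a finite formula built from real polynomials, the exponential function, analytic functions restricted to compact boxes, inequalities, Boolean operations and quantifiers over real variables. For the system of Theorem 1, $\mathcal H\ne\mathcal H^*$.*

**Proof.** Every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals [20]. The set $\gamma^{-1}(\mathcal H)$ is defined by such a formula. ∎

These formulas include roots, logarithms, arctangents, minima, maxima and optimization over finitely many variables.

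### 3.2 Analysis

The proof of Theorem 1 is constructive. We first work with a polyhedral double integrator on a finite interval:
$$\ddot x\in\mathcal P,\qquad C_qx\preceq0,\qquad C_v\dot x\preceq0,\qquad t\in[0,1].\tag{3}$$
Here $\mathcal P$ is a rational polytope and $C_q,C_v$ are rational matrices. We call a solution of (3) a *run*. We build a clock inside (3), use it to pass data from one time interval to the next, and encode a machine in the data. Finally we convert (3) to system (2).

#### 3.2.1 A Clock from Position Constraints

Fix a rational $r\in(0,1)$. Let $t_j=1-r^j$ and $T_j=t_{j+1}-t_j=(1-r)r^j$. We call $[t_j,t_{j+1}]$ *phase $j$*. Set
$$\alpha_0=r^3,\qquad\alpha_1=-r-r^2,\qquad\alpha_2=1.$$
Consider a scalar that starts at rest at zero and has these accelerations for durations $1,r,r^2$. Its velocity passes linearly through the values $0,r^3,-r^2,0$, and its displacement is
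$$\tfrac12\big(r^3+r(r^3-r^2)-r^4\big)=0.$$
It therefore traces a nonnegative bump and ends at rest at zero. By scaling, the same holds on any three consecutive phases.

From now on, the indices $i$ and $p$ are taken modulo 3. Define $c^*=(c^*_0,c^*_1,c^*_2)$ by letting $c_i^*$ be this bump on $[t_j,t_{j+3}]$ for each $j\ge-2$ with $j\equiv i$. Its state at $t=0$ is rational, and it reaches the origin at rest at $t=1$. In a phase $j\equiv p$, its acceleration is the vector $a^p$ with entries $a^p_i=\alpha_{p-i}$.

**Lemma 1.** *Suppose that $\ddot c\in\operatorname{conv}\{a^0,a^1,a^2\}$ and $c\succeq0$ on $[0,1]$, and that $c$ has the same initial state as $c^*$. Then $c=c^*$.*

**Proof.** Suppose the two states agree at $t_j$, and let $p\equiv j$ and $i\equiv j+1$. In phase $j$ we have $\ddot c_i^*=1$, and $c_i^*(t_{j+1})=0$. Hence
$$0\le c_i(t_{j+1})=-\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,(1-\ddot c_i)\,dt.$$
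On the triangle, coordinate $i$ is at most 1, with equality only at $a^p$. Thus $\ddot c=a^p$ throughout the phase, and induction completes the proof. ∎

Each wall is avoided just in time, and doing so leaves just enough time to avoid the next one.

#### 3.2.2 Velocity Relations

Let $\mathcal R\subset[0,1]^\nu\times[0,1]^\nu$ be a nonempty rational polytope. Let $\Phi$ be a rational positive semidefinite quadratic form on $\mathbb R^{2\nu}$. Given $z_0\in[0,1]^\nu$ and $J\in\mathbb R$, we call a sequence $z_0,z_1,\dots$ *admissible* if
$$(z_j,z_{j+1})\in\mathcal R\ \text{ for all }j\ge0,\qquad\sum_{j\ge0}r^{2j}\Phi(z_j,z_{j+1})\le J.\tag{4}$$

**Lemma 2.** *There are a system (3), depending only on $r$, $\mathcal R$ and $\Phi$, and an initial state that is a rational affine function of $(z_0,J)$, with the following properties.*

*(a) If an admissible sequence exists, then there is a run with $\dot x(1)=0$.*

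*(b) Every run determines an admissible sequence, and a fixed block of $C_v\dot x(t_1)$ equals $T_1(z_1-\mathbf 1)$.*

**Proof.** By completing squares, write $\Phi=\sum_lA_l\varphi_l^2$. Here the $A_l>0$ are rational, and the $\varphi_l$ are rational linear forms with $|\varphi_l|\le1$ on $\mathcal R$. Put $A=\sum_lA_l$.

*The system.* The vector $x$ consists of the clock $c$, three registers $y_i\in\mathbb R^\nu$, three gates $g_i\in\mathbb R$, and scalars $d_l^+$, $d_l^-$, $b$, $h$. Let $\mathcal P_p$ be the set of accelerations
$$\begin{aligned}
&\ddot c=a^p,&&\ddot h=1,\\
&(\ddot y_p,\ddot y_{p+1},\ddot y_{p+2})=(-w,\ rw',\ 0),&&(\ddot g_p,\ddot g_{p+1},\ddot g_{p+2})=(-1,\ r,\ 0),\\
&\ddot d_l^\pm=\sigma_l^\pm-\varphi_l(w,w'),&&\ddot b=\textstyle\sum_lA_l(\sigma_l^+-\sigma_l^-),
\end{aligned}$$
obtained from $(w,w')\in\mathcal R$ and $\sigma_l^\pm\in[-1,1]$. Let $\mathcal P=\operatorname{conv}(\mathcal P_0\cup\mathcal P_1\cup\mathcal P_2)$. The state constraints, for all $i$ and $l$, are
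$$c\succeq0,\qquad b\le2Ah,\qquad 0\preceq\dot y_i\preceq\dot g_i\mathbf 1,\qquad|\dot d_l^\pm|\le\tfrac2r(\dot g_i+\dot g_{i+1}).\tag{5}$$
The clock starts in the state of $c^*$. The other initial values are zero, except for
$$h=\tfrac12,\quad\dot h=-1,\quad\dot y_0=T_0z_0,\quad\dot g_0=T_0,\quad b=\frac{(1-r)^2}{2}\Big(\frac A{1-r^2}-J\Big).$$

*Proof of (b).* Consider a run and a phase $j\equiv p$. Lemma 1 gives $\ddot c=a^p$. Since $a^p$ is a vertex of the triangle, it follows that $\ddot x\in\mathcal P_p$. In this phase $w$, $w'$ and $\sigma_l^\pm$ are linear functions of $\ddot x$, so they are measurable. Moreover $h=(1-t)^2/2$, and by induction on $j$,
$$\dot g_p=t_{j+1}-t,\qquad\dot g_{p+1}=r(t-t_j),\qquad\dot g_{p+2}=0.\tag{6}$$

Let $(\bar w_j,\bar w'_j)\in\mathcal R$ be the mean of $(w,w')$ over phase $j$. By (5) and (6), $\dot y_0(t_1)=0$, so $\bar w_0=z_0$. Likewise $\dot y_{p+1}$ vanishes at $t_j$ and at $t_{j+2}$. Hence $rT_j\bar w_j'=T_{j+1}\bar w_{j+1}$, that is, $\bar w'_j=\bar w_{j+1}$. The sequence $z_j=\bar w_j$ therefore satisfies $(z_j,z_{j+1})\in\mathcal R$. The block $\dot y_1-\dot g_1\mathbf 1$ equals $T_1(z_1-\mathbf 1)$ at $t_1$.

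At each $t_j$ two gate velocities vanish, so $\dot d_l^\pm(t_j)=0$. Both $\sigma_l^+$ and $\sigma_l^-$ thus have mean $\varphi_l(z_j,z_{j+1})$ over phase $j$. In particular, $\dot b(t_j)=0$ for all $j$.

A signal $\sigma\in[-1,1]$ with mean $\bar\sigma$ over phase $j$ satisfies
$$\Big|\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,\sigma\,dt-\tfrac12T_j^2\bar\sigma\Big|\le\tfrac14T_j^2(1-\bar\sigma^2).\tag{7}$$
Indeed, the weight is decreasing, so the two extremes are attained by the signals that switch once between $1$ and $-1$. Therefore
$$b(t_{j+1})-b(t_j)\ge-\tfrac12T_j^2\big(A-\Phi(z_j,z_{j+1})\big).$$
Summing over $j$ gives
$$b(1)\ge\frac{(1-r)^2}2\Big(\sum_{j\ge0}r^{2j}\Phi(z_j,z_{j+1})-J\Big).\tag{8}$$
Since $b(1)\le2Ah(1)=0$, the sequence is admissible.

*Proof of (a).* In each phase $j\equiv p$, use $\mathcal P_p$ with $(w,w')=(z_j,z_{j+1})$. Let $\sigma_l^+$ and $\sigma_l^-$ have mean $\varphi_l(z_j,z_{j+1})$ and attain the lower and the upper extreme in (7), respectively. Then (8) is an equality, so $b(1)\le0$. All velocities tend to zero as $t\to1$.

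It remains to check (5). The clock is $c^*\succeq0$. From $|\ddot b|\le2A$ and $\dot b(1)=0$ we get $b\le A(1-t)^2=2Ah$. In phase $j$ we have $\dot y_p=\dot g_pz_j$, $\dot y_{p+1}=\dot g_{p+1}z_{j+1}$ and $\dot y_{p+2}=0$. Finally, $|\dot d_l^\pm|\le2\min\{t-t_j,\,t_{j+1}-t\}$, which gives the last constraint by (6). ∎

#### 3.2.3 Encoding a Machine

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An increment instruction adds one to a counter and jumps to another instruction. A test instruction makes one jump if a counter is zero, and otherwise decrements it and makes another jump. A halting instruction jumps to itself.

Counter machines compute all partial recursive functions [21], and there are disjoint recursively enumerable sets that are recursively inseparable [22]. We may therefore fix a machine with a non-halting start instruction, two halting instructions $\mathrm L$ and $\mathrm R$, and the following property. Start it with $e$ in the first counter and zero in the others. Let $E_{\rm L}$ and $E_{\rm R}$ be the sets of $e$ for which it reaches $\mathrm L$ and $\mathrm R$. Then **no decidable set contains $E_{\rm R}$ and is disjoint from $E_{\rm L}$**. In particular, $E_{\rm R}$ is undecidable.

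**Lemma 3.** *There exist $r$, $\mathcal R$, $\Phi$, a coordinate $\pi$ of $z$, and data $(z_0,J)$ indexed by $\mu\in[0,1]$ and $f_0\in\{0,1\}$, with the following properties. The data are rational polynomials of degree at most two in $\mu$. For $\mu=2^{-e}$:*

*(a) If $f_0=0$, an admissible sequence exists if and only if $e\notin E_{\rm R}$.*

*(b) If $f_0=1$, an admissible sequence exists. Every such sequence has $\pi_1=1$ if $e\in E_{\rm R}$, and $\pi_1=0$ if $e\in E_{\rm L}$.*

**Proof.** Represent the current instruction by indicators $s_\iota\in\{0,1\}$. If counter $k$ holds the integer $N$, represent it by $\mu_k=2^{-N}$. Call each possible jump a *move*. A move $m$ multiplies $\mu_k$ by a factor $\kappa_{mk}\in\{\frac12,1,2\}$. One step of the machine is computed in three layers.

1. Copy $s$ and the $\mu_k$. For each test instruction $\iota$ on counter $k$, compute $o_\iota=(s_\iota+2\mu_k-2)_+$. This is 1 if $\iota$ is current and the counter is zero, and it is 0 otherwise.
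2. Compute the indicator $\rho_m$ that move $m$ is taken. It is one of $s_\iota$, $o_\iota$ and $s_\iota-o_\iota$. Also compute $(\kappa_{mk}\mu_k+2\rho_m-2)_+=\rho_m\kappa_{mk}\mu_k$.
3. Sum these quantities over the appropriate moves to obtain the new $s$ and $\mu_k$.

All values lie in $[0,1]$. Each layer is the positive part of a rational affine map, and it sends zero to zero. Arrange the layers cyclically in three blocks, and append a constant coordinate equal to 1. This gives a rational matrix $W$ such that the recursion
$$\xi_{j+1}=(W\xi_j)_+\tag{9}$$
performs one machine step in three iterations. The vector $\xi_0$ holds the initial configuration in one block and zeros in the other two, so it is affine in $\mu=\mu_1$. Let $\xi^{\rm L}$ and $\xi^{\rm R}$ denote the coordinates $s_{\rm L}$ and $s_{\rm R}$ of that block.

Let $z=(\xi,\pi,f)$ with scalars $\pi$ and $f$. Define $\mathcal R$ as the set of pairs $(z,z')$ in the unit cube that satisfy
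$$\xi'\succeq W\xi,\qquad|\pi'-\pi|\le f,\qquad f'=0,\qquad\xi^{\rm R}\le\pi\le1-\xi^{\rm L}.$$
Choose a rational $r\in(0,1)$ with $r\|W\|_2\le1$. Then the form
$$\Phi(z,z')=|\xi'-W\xi|^2+r^{-2}|\xi|^2-|W\xi|^2$$
is positive semidefinite. Take $z_0=(\xi_0,0,f_0)$ and $J=r^{-2}|\xi_0|^2$.

We can also write $\Phi=2\xi'^{\,T}(\xi'-W\xi)+r^{-2}|\xi|^2-|\xi'|^2$. The sum in (4) therefore telescopes:
$$\sum_{j\ge0}r^{2j}\Phi(z_j,z_{j+1})=J+2\sum_{j\ge0}r^{2j}\,\xi_{j+1}^T(\xi_{j+1}-W\xi_j).$$
On $\mathcal R$, both factors in each product are nonnegative vectors. The sum is thus at most $J$ exactly when all the products vanish, which is exactly when (9) holds.

If $f_0=0$, then $\pi_j=0$ for all $j$. This is allowed exactly when the machine never reaches $\mathrm R$. If $f_0=1$, then $\pi_1\in[0,1]$ may be chosen, and $\pi_j=\pi_1$ for all $j\ge1$. Reaching $\mathrm R$ requires $\pi_1=1$, and reaching $\mathrm L$ requires $\pi_1=0$. At most one of these occurs. ∎

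#### 3.2.4 Box Constraints and Positive-Definite Inertia

**Lemma 4.** *Consider a system (3) and a bounded set $Z$ of initial states. Suppose that every state of $Z$ with a run also has a run with $\dot x(1)=0$. Then there are a rational system (2) with unit cubes as constraints, a rational affine map $\Gamma$, and rationals $N,N'>0$ such that, for every $\zeta\in Z$:*

*(a) $\Gamma(\zeta)\in\mathcal H^*$ if and only if there is a run from $\zeta$.*

*(b) For every safe trajectory from $\Gamma(\zeta)$, there is a run $x$ from $\zeta$ such that a fixed group of joints has velocity $\mathbf 1+C_v\dot x(t)/N$ at time $Nt/N'$, for all $t\in[0,1]$.*

**Proof.** Let $P_k$ be the vertices of $\mathcal P$, and write $\ddot x=\sum_k\frac{1+w_k}2P_k$ with $|w_k|\le1$. To make the weights sum to one, append to $x$ a scalar $x_0$ that starts at rest at zero and has $\ddot x_0=\sum_k\frac{1+w_k}2-1$. Append the rows $\pm x_0\le0$ to $C_q$. The runs are now exactly the solutions with $|w_k|\le1$ that satisfy the state constraints.

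The vector $y=(C_qx,C_vx)\in\mathbb R^d$ obeys $\ddot y=Bw+\beta$ for some rational $B$ and $\beta$. Consider $\ddot q=Gu$ with $u=(\tilde u,w,u',u'')$, $|u_i|\le1$, and
$$G=\begin{bmatrix}I&B&-\beta-2\cdot\mathbf 1&\mathbf 1\\ B^T&\Lambda I&0&0\\ (-\beta-2\cdot\mathbf 1)^T&0&\Lambda&1\\ \mathbf 1^T&0&1&\Lambda\end{bmatrix}.$$
For a large integer $\Lambda$, the Schur complement of the first block is positive-definite, and hence so is $G$. Put $\omega=d+1+\Lambda$. Impose the limits $|q_i|\le N'$ and $|v_i|\le N$, with integers $N$ and $N'$ chosen below. The joints start as follows.

- Those corresponding to $C_qx$ have position $N'\mathbf 1+C_qx(0)$ and velocity $C_q\dot x(0)$.
- Those corresponding to $C_vx$ have position $0$ and velocity $N\mathbf 1+C_v\dot x(0)$.
- The last joint has position $N'-\omega/2$ and velocity $\omega$.
- All other joints are at rest at zero.

The acceleration of the last joint is at least $-\omega$. Its position limit at $t=1$ therefore forces $\tilde u=-\mathbf 1$ and $u'=u''=-1$ on $[0,1]$. The first block of $Gu$ then equals $Bw+\beta$. Consequently, the first group of joints has position $N'\mathbf 1+C_qx(t)$, and the second has velocity $N\mathbf 1+C_v\dot x(t)$. Their upper limits are the constraints in (3), so a safe trajectory gives a run.

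Conversely, take a run with $\dot x(1)=0$ and apply the corresponding inputs on $[0,1]$. Because $Z$ and the inputs are bounded, all other velocity limits hold for a large $N$ independent of $\zeta$. At $t=1$, the first group and the last joint are at rest.

Now apply the constant acceleration $-v(1)/T$ for a time $T=N\|G^{-1}\|_\infty$, and then set $u=0$. This respects the input and velocity limits and does not move the joints that are at rest. All displacements are bounded independently of $\zeta$ and $N'$. Hence all other position limits hold for a large $N'$, and the trajectory is safe.

Finally, divide positions by $N'$ and multiply time by $N/N'$. The constraints become unit cubes, and the inertia matrix becomes $M=(N^2/N')G^{-1}$. ∎

We can now prove the main theorem.

**Proof of Theorem 1.** Apply Lemma 2 to the data of Lemma 3. As $\mu$ and $f_0$ vary, the initial states form a bounded set, and Lemma 2 shows that it satisfies the hypothesis of Lemma 4. We obtain one system (2) and two rational quadratic curves $\gamma_0(\mu)$ and $\gamma_1(\mu)$, corresponding to $f_0=0$ and $f_0=1$.

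We have $\gamma_0(2^{-e})\in\mathcal H^*$ if and only if $e\notin E_{\rm R}$. This proves statement 1.

If $\gamma_0^{-1}(\mathcal H^*)$ had finitely many components, then $E_{\rm R}$ would be finite or cofinite, and hence decidable. This proves statement 3.

Every state $\gamma_1(2^{-e})$ lies in $\mathcal H^*$. Put $t^*=Nt_1/N'$. By Lemmas 2(b) and 4(b), along any safe trajectory from this state, one fixed joint has velocity $1-T_1(1-\pi_1)/N$ at $t^*$. This value is $1$ if $e\in E_{\rm R}$, and it is $1-T_1/N$ if $e\in E_{\rm L}$. Let $\Delta=T_1/(3N)$. An algorithm as in statement 2 would terminate for every $e$. Comparing its output with $1-T_1/(2N)$ would give a decidable set that separates $E_{\rm R}$ from $E_{\rm L}$, a contradiction. ∎

**Remark 1.** The safe states in this proof lie on the boundary of $\mathcal H^*$, because the last joint starts at its braking limit. Theorem 1 concerns exact designs and does not prevent approximation of $\mathcal H^*$. The number of joints is fixed but large, and we have not tried to reduce it.

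### 3.3 Design with a Speed Margin

We return to the nonlinear system (1). Its set of available accelerations is the convex set
$$\mathcal A(q,v)=G(q)\big(f_1(q,v)+f_2(q,v)+f_3(q)+\mathcal U\big).$$

**Assumption 1.** There are a norm $\|\cdot\|$ with unit ball $\mathcal B$, a time $\tau>0$ and a number $L\ge1$ such that:

1. $\mathcal V\subset\tau\mathcal B$.
2. $\mathcal B\subset G(q)\big(f_2(q,v/2)+f_3(q)+\mathcal U\big)$ on $\mathcal Q\times\mathcal V$.
3. On $(\mathcal Q+\tau^2\mathcal B)\times\mathcal V$, we have $\mathcal A\subset L\mathcal B$ and
$$\mathcal A(q,v)\subset\mathcal A(q',v')+L\big(\tau^{-2}\|q-q'\|+\tau^{-1}\|v-v'\|\big)\mathcal B.$$

Without friction, the second condition asks for a margin over gravity, as in [1]. For compact $\mathcal Q$, the other two hold with some $\tau$ and $L$. Coriolis forces may exceed the input limits. For system (2) with a symmetric $\mathcal U$ with nonempty interior, the choice $\mathcal B=M^{-1}\mathcal U$ gives $L=1$ for every $n$, $M$, $\mathcal Q$ and $\mathcal V$.

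**Theorem 2.** *Suppose that Property 1 and Assumption 1 hold. There is a constant $C$, depending only on $L$, with the following property. If $\varepsilon\in(0,1)$ and $(q,v)\in\mathcal Q\times\mathcal V$ has no conflict with at most $C\varepsilon^{-3/2}$ instants, then $(q,(1-\varepsilon)v)\in\mathcal H^*$. A safe trajectory from this state comes to rest within time $\tau\ln(4/\varepsilon)$.*

**Proof.** Rescale time and length so that $\tau=1$. Implied constants depend only on $L$. Let $T=\ln(2/\varepsilon)$, let $h\le1/16$ be a small multiple of $\varepsilon$ that is fixed in Step 4, and put $\delta=\sqrt h$.

*1) Choice of instants.* For $j\in\mathbb Z$, define
$$H_j=\frac h{1+e^{-j\delta}},\qquad s_j=\sum_{i<j}H_i,\qquad m_j=s_j+\tfrac12H_j.$$
For $j\le0$ we have $\delta e^{j\delta}/4\le m_j\le2\delta e^{j\delta}$. For $j>0$ we have $h/2\le H_j\le h$. Put $\omega_0=\ln h-1/h$ and
$$S_\omega=\begin{cases}\{h\}\cup\{m_j:\omega<\ln m_j<\omega+1/h\},&\omega<\omega_0,\\ \{m_j:e^{\omega_0}<m_j\le T+1\},&\omega\ge\omega_0.\end{cases}$$
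Each set has $O(h^{-3/2}+(T+1)/h)=O(\varepsilon^{-3/2})$ elements. For a suitable $C$, none of them is a conflict.

Choose a trajectory $x_\omega$ that shows this, depending only on the set $S_\omega$. Write $x_*$ for the common trajectory of all $\omega\ge\omega_0$. Speeds are at most 1, so $x_*$ stays in $\mathcal Q+\mathcal B$, and so does each $x_\omega$ on $[0,h]$. The convex set $\mathcal A_*(t)=\mathcal A(x_*(t),\dot x_*(t))$ is therefore Lipschitz in $t$ with constant $O(1)$. We say that a curve $y$ *follows* $x_*$ if
$$\|y-x_*\|+\|\dot y-\dot x_*\|+\operatorname{dist}(\ddot y,\mathcal A_*)=O(h).$$

*2) Blending.* Let $\chi(z)=2h\sin^2(\pi hz)$ on $[0,1/h]$, and let $\chi=0$ elsewhere. Then $\int\chi=1$, $\int|\chi'|=4h$ and $\int|\chi''|=8\pi h^2$. Define
$$X(t)=\int\chi(\ln t-\omega)\,x_\omega(t)\,d\omega.$$
For $t\ge h$ we have $X=x_*$. At $t=m_j\le T+1$, only indices with $m_j\in S_\omega$ have positive weight, so $X(m_j)\in\mathcal Q$.

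For $t\le h$, put $D_\omega=x_\omega-q-tv$. Then $\|\dot D_\omega\|\le Lt$ and $\|D_\omega\|\le Lt^2/2$. Differentiation gives
$$\dot X=\int\Big(\chi\,\dot x_\omega+\chi'\,\frac{x_\omega-q}t\Big)d\omega,$$
$$\ddot X=\int\Big(\chi\,\ddot x_\omega+2\chi'\,\frac{\dot D_\omega}t+(\chi''-\chi')\frac{D_\omega}{t^2}\Big)d\omega.$$
Since $(x_\omega-q)/t\in\mathcal V=-\mathcal V$, we get $\dot X\in(1+4h)\mathcal V$. On $[0,h]$, the states of all the $x_\omega$ are within $O(h)$ of each other, so each $\ddot x_\omega$ is within $O(h)$ of $\mathcal A_*$. Hence $X$ follows $x_*$. It starts from $(q,v)$.

*3) Satisfying the position constraint between instants.* Let $p_j$ be the mean of $\dot X$ over $[m_j,m_{j+1}]$. On each interval $[s_j,s_{j+1}]$ that meets $[0,T]$, let $y$ be the quadratic Bézier curve with control points
$$X(m_j)-\tfrac12H_jp_{j-1},\qquad X(m_j),\qquad X(m_j)+\tfrac12H_jp_j.$$
These points lie on the polygon through the points $X(m_i)$, so $y\in\mathcal Q$. The pieces join with continuous velocity. This velocity interpolates the $p_j$ linearly, so $\dot y\in(1+4h)\mathcal V$. The curve starts from $(q,v)$.

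The acceleration $(p_j-p_{j-1})/H_j$ is a weighted mean of $\ddot X$ over $[m_{j-1},m_{j+1}]$, multiplied by
$$\frac{H_{j-1}+2H_j+H_{j+1}}{4H_j}=1+O(h).$$
The last estimate holds because $\sigma(z)=1/(1+e^{-z})$ satisfies $|\sigma'|,|\sigma''|\le\sigma$. The averaging interval has length at most $2h$. Hence $y$ also follows $x_*$.

*4) Retiming.* The curve $Y(s)=y(s/(1+4h))$ satisfies $Y\in\mathcal Q$ and $Y'\in\mathcal V$ on $[0,T]$. It also satisfies $\operatorname{dist}(Y'',\mathcal A(Y,Y'))=O(h)$. Fix the ratio $h/\varepsilon\le1/16$ so that this distance is at most $\varepsilon/4$.

For $\lambda\in[0,1]$ and $(\bar q,\bar v)\in\mathcal Q\times\mathcal V$, we have
$$\lambda^2\mathcal A(\bar q,\bar v)+(1-\lambda^2)\mathcal B\subset\mathcal A(\bar q,\lambda\bar v).\tag{10}$$
To see this, apply the second condition of Assumption 1 at the velocity $2\lambda\bar v/(1+\lambda)\in\mathcal V$. Then use Property 1, the convexity of $\mathcal U$, and the identity $\lambda^2+(1-\lambda^2)\frac\lambda{1+\lambda}=\lambda$.

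Let $\dot s=\lambda$ and $\dot\lambda=-(1-\lambda^2)/2$, with $s(0)=0$ and $\lambda(0)=\lambda_0=(1-\varepsilon)(1+4h)\le1-\varepsilon/2$. Then $\lambda$ reaches zero at time $\ln\frac{1+\lambda_0}{1-\lambda_0}\le\ln(4/\varepsilon)$. At that time $s=-\ln(1-\lambda_0^2)\le T$.

Until then $1-\lambda^2\ge\varepsilon/2$. The acceleration $\lambda^2Y''+\dot\lambda Y'$ of $Y(s(t))$ therefore lies in the left side of (10). By Filippov's selection lemma, $Y(s(t))$ is a trajectory of (1). It starts from $(q,(1-\varepsilon)v)$, satisfies all the constraints, and comes to rest. It can remain at rest because $0\in\mathcal A(\cdot,0)$ on $\mathcal Q$. ∎

For constant inertia, Theorem 2 also bounds the number of position constraints that must be considered together.

**Corollary 2.** *Consider system (2), where $\mathcal U$ is symmetric with nonempty interior and $\mathcal Q$ is defined by finitely many linear inequalities. Let $C$ be the constant of Theorem 2 for $L=1$, and let $\varepsilon\in(0,1)$. Suppose that from $(q,v)\in\mathcal Q\times\mathcal V$, every collection of at most $Cn\varepsilon^{-3/2}$ of the inequalities can be respected for all time within the velocity and input limits. Then $(q,(1-\varepsilon)v)\in\mathcal H^*$.*

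**Proof.** Fix $S$ with $|S|\le C\varepsilon^{-3/2}$. The vectors $(q(s))_{s\in S}$ of trajectories that respect the velocity limits form a convex subset of $\mathbb R^{n|S|}$. Each inequality at each instant defines a half-space containing $(q,\dots,q)$. By hypothesis, any $n|S|+1$ of these convex sets intersect. By Helly's theorem they all intersect, so $S$ is not a conflict. ∎

## 4 Example

We show on a chain of masses that the exponent in Theorem 2 cannot be improved, even for $L=1$.

**Theorem 3.** *Let $k\ge1$ be an integer and $0<\varepsilon<2^{-12}k^{-2/3}$. There are a system (2) with box constraints, symmetric in velocity and input, and a state $(q,v)\in\mathcal Q\times\mathcal V$ that has no conflict with at most $k$ instants, although $(q,(1-\varepsilon)v)\notin\mathcal H^*$.*

Put $w=k^{-1/3}/4$ and $b=1-w^2/128$, so that $(1-\varepsilon)^2>b$. The next lemma provides inputs adapted to a given set of instants.

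**Lemma 5.** *For every nonempty $S\subset(0,\infty)$ with $|S|\le k$, there is a measurable function $\eta(\theta,t)\in[-1,1]$ with the following property. For each $s\in S$, the function*
$$F_s(\theta)=\frac1\theta\int_0^s(s-t)\,\eta(\theta,t)\,dt,\qquad\theta>0,$$
*has a locally Lipschitz derivative and satisfies $b\theta F_s''(\theta)\ge2s/\theta-1$ almost everywhere.*

**Proof.** Let $g(x)=\frac14\big(w-\operatorname{dist}(x,\ln S)\big)_+^2$ and $\xi(x)=\int_{-\infty}^xg$. Then $(g')^2\le g\le1/64$ and $\xi\le kw^3/6=1/384$.

Let $\zeta$ equal $-52$ on $[0,\frac18)$, $60$ on $[\frac18,\frac14)$, and $0$ elsewhere. Then $\int\zeta=\int y\,\zeta(y)\,dy=1$. Define
$$\eta(\theta,t)=1_{\{t\ge\theta/4\}}-\xi(\ln\theta)\,\zeta(t/\theta)\in[-1,1].$$
Put $z=s/\theta$ and $P(z)=\int_0^z(z-y)\zeta(y)\,dy$. Then $F_s=\theta\big[\frac12(z-\frac14)_+^2-\xi P(z)\big]$, and
$$\theta F_s''=z^2\eta(\theta,s)-2g\,(P-zP')-(g'-g)P,$$
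where $\xi$, $g$ and $g'$ are evaluated at $\ln\theta$.

If $z<1/4$, then $|P|$ and $|P-zP'|$ are at most $15/8$. Hence $|\theta F_s''|\le\frac1{16}+\frac{15}8\big(\frac3{64}+\frac18\big)<\frac12$, while $2z-1<-\frac12$.

If $z>1/4$, then $P=z-1$. Using $(g')^2\le g$, we obtain
$$\theta F_s''=z^2+(z+1)g-(z-1)g'\ge z^2-\tfrac12(z-1)^2+\tfrac34g.$$
Since $\frac12\le b\le1$, it follows that
$$b\theta F_s''-(2z-1)\ge\tfrac12(z-1)^2+\tfrac38g-\tfrac1{128}w^2z^2.$$
If $|\ln z|\ge w/2$, then $|z-1|\ge wz/4$. Otherwise $g\ge w^2/16$ and $z^2\le3$. In both cases the right side is nonnegative. ∎

**Proof of Theorem 3.** *The system.* Let $\delta>0$ and $\theta_j=e^{j\delta}$. Place masses $\mu_j=\theta_{j+1}-\theta_j$, $0\le j\le n$, on a line, and join neighbours by linear actuators. Their extensions satisfy $\ddot q=-Du$, where
$$(Du)_j=\frac{u_{j+1}-u_j}{\mu_j}-\frac{u_j-u_{j-1}}{\mu_{j-1}},\qquad u_0=u_{n+1}=0.$$
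The matrix $-D$ is symmetric positive-definite. Impose $|u_j|\le b/\theta_j$ for all $j$, and $q_j\le\delta$ for $2\le j\le n-1$. The remaining limits are chosen below. Start from $q=0$ and $v_j=2\delta/\theta_j$.

*There is no conflict with at most $k$ instants.* Let $\Lambda_j$ be the hat function on $[\theta_{j-1},\theta_{j+1}]$ with $\Lambda_j(\theta_j)=1$. For $2\le j\le n-1$, row $j$ of $D$ applied to the samples of a function $F$ gives $\int\Lambda_jF''$. The choices $F=-\ln\theta$ and $F=\theta\ln\theta$ give $\int\Lambda_j\theta^{-2}=\delta/\theta_j$ and $\int\Lambda_j\theta^{-1}=\delta$.

Given $S$, apply $u_j(t)=b\,\eta(\theta_j,t)/\theta_j$. For $s\in S$ and $2\le j\le n-1$, Lemma 5 gives
$$q_j(s)=\int\Lambda_j\Big(\frac{2s}{\theta^2}-bF_s''\Big)d\theta\le\int\frac{\Lambda_j}\theta\,d\theta=\delta.$$

To fix the remaining limits, choose times $0=\tau_0<\dots<\tau_{k+1}$ as follows. With state constraints ignored, every state reachable at $\tau_i$ can be steered to rest at the origin by $\tau_{i+1}$. This is possible because reachable sets are bounded and accelerations are available in all directions. Some interval $(\tau_i,\tau_{i+1})$ contains no point of $S$. Use the input above until $\tau_i$, return to the origin, and stay there. The resulting states are bounded independently of $S$. Choose all the remaining limits beyond this bound.

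*The slower state is unsafe.* Let $\lambda=1-\varepsilon$ and $c=\lambda/b$. Put $\psi_j(t)=(c\theta_j-t)_+$ for $2\le j\le n-1$, and $\psi_1=\psi_n=0$. By the symmetry of $D$, every trajectory from $(0,\lambda v)$ satisfies
$$\sum_{j=2}^{n-1}q_j(c\theta_j)=2\lambda c\delta(n-2)-\int_0^\infty u^TD\psi\,dt.$$
For $3\le j\le n-2$ we have $(D\psi)_j=c\Lambda_j(t/c)$, whose integral is $c^2\theta_j\sinh\delta$. For each of the four other indices, scaling shows that $\int|(D\psi)_j|\,dt$ is at most $\theta_j$ times a constant independent of $n$. The mean of the numbers $q_j(c\theta_j)/\delta$ is therefore at least
$$\frac{\lambda^2}b\Big(2-\frac{\sinh\delta}\delta\Big)-O(1/n).$$
Since $\lambda^2>b$, this exceeds 1 when $\delta$ is small and $n$ is then taken large. Some position limit is violated. ∎

## 5 Conclusion

We showed that exact safe-by-design control is impossible for a fixed constant-inertia system with box constraints. Membership in its maximal safe set is undecidable, and no computable controller is safe on the whole set. Under Property 1 and Assumption 1, with convex constraints, a speed margin $\varepsilon$ reduces safety to the absence of conflicts with $O(\varepsilon^{-3/2})$ instants. This order is optimal among bounds independent of the dimension.

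Two questions remain open. The first is the smallest number of joints for which Theorem 1 holds. The second is whether it holds without velocity limits, which the construction uses to pass data between phases.
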